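# What Maximal Coding Rate Reduction Learns from Uncertain Labels: The Population Optimum and a Sharp Threshold for Bayes Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) is known to favour orthogonal class subspaces when each input has a single correct label. We determine what it learns when labels are uncertain. For any number of classes and any joint distribution with an atomless input law, we compute the limiting optimal value per feature dimension and describe every asymptotically optimal sequence of encoders. The solution is governed by one scalar, a water level. Inputs whose posterior is far enough from the prior, in reverse Kullback–Leibler divergence, are placed in asymptotically orthogonal subspaces indexed by the posterior, and their posterior can be decoded explicitly. When the water level is positive, all other inputs are confined to a vanishing fraction of the dimensions. We use this solution to decide whether MCR² is Bayes consistent. For $K$ equiprobable classes, it is consistent if and only if the coding precision satisfies $\epsilon\ge\epsilon_K$, where $\epsilon_2=1$ and $1\le\epsilon_K\le K^{1/4}$. At and above this threshold, a dimension-free inequality bounds excess risk by the coding gap. Below it, there is a fixed distribution for which every exact maximiser, in every large dimension, maps inputs with different Bayes labels onto one line.

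## 1 Introduction

A basic question about a classification objective is whether optimising it, with unlimited data and capacity, leads to the best possible predictions. For losses that are averaged over examples, this question has a well-developed answer (Zhang, 2004; Bartlett et al., 2006). The answer rests on the fact that such a loss can be optimised separately at each input.

Maximal coding rate reduction (MCR²; Yu et al., 2020) is not of this form. It scores a representation through log-determinants of second-moment matrices, so all inputs compete for the same dimensions. The objective underlies white-box architectures such as ReduNet (Chan et al., 2022). Its theoretical justification is that optimal features of different classes are orthogonal (Yu et al., 2020; Wang et al., 2024). Those theorems treat the features of different classes as separate variables. If one input can carry several labels, its feature enters several class moments at once, and the theorems do not apply.

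Zhou et al. (2026a) compare the population MCR² objective directly with prediction risk. In a binary model with two-dimensional features and deterministic labels, they show that nearly optimal coding can coexist with almost complete failure under distribution shift. They also show that, under full source support, every exact maximiser in their model supports perfect prediction. This leaves a more basic question open: *for a general distribution, what does an optimal MCR² encoder keep, and is it enough for optimal prediction?*

We answer this question in the limit of large feature dimension. Our main contributions are the following.

- **The population problem has an explicit solution.** We reduce the nonconvex optimisation over encoders to a convex minimisation over one scalar (Theorem 3.3). The resulting upper bound holds in every dimension and is asymptotically attained.

- **Optimal subspaces are indexed by posteriors.** On an explicit retained set, each feature becomes a common eigenvector of the $K$ compression operators, and the eigenvalues reveal its posterior (Theorem 3.4). This extends the orthogonal-subspace theory to overlapping classes.

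- **Bayes consistency has a sharp threshold in the coding precision.** MCR² is consistent exactly when $\epsilon\ge\epsilon_K$ (Theorem 4.1). In particular, it is inconsistent for every $\epsilon<1$, that is, whenever the permitted distortion is smaller than the features themselves. The failure occurs at exact maximisers and requires no distribution shift.

## 2 Method

### 2.1 Population objective and prediction risk

Let $Y\in\{1,\dots,K\}$, where $K\ge2$, have class probabilities $p_y>0$. We assume throughout that the law $\mu$ of the input $X\in\mathcal X$ is atomless. This holds, for example, if some coordinate of $X$ has a continuous distribution. Define the posterior and the likelihood ratios by

$$\eta_y(x)=P(Y=y\mid X=x),\qquad \ell_y(x)=\eta_y(x)/p_y .$$

The vector $\ell(x)$ lies in $\Lambda=\{\ell\in[0,\infty)^K:\sum_yp_y\ell_y=1\}$. We write $\mathbf 1$ for the all-ones vector and $\mathbf b_y$ for the standard basis vectors.

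An *encoder* is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$. For a coding precision $\epsilon>0$, put $a=d/\epsilon^2$ and

$$
\begin{gathered}
B=I+a\int ff^\top d\mu,\qquad B_y=I+a\int \ell_y\,ff^\top d\mu,\\
J(f)=\frac12\log\det B-\frac12\sum_yp_y\log\det B_y .
\end{gathered}\tag{1}
$$

This is the population objective of Zhou et al. (2026a). Let $J_d^*$ be its supremum over encoders. We fix $\epsilon$ and let $d$ grow. A sequence $(f_d)$ is *asymptotically optimal* if $J_d^*-J(f_d)=o(d)$.

The risk of a classifier $g$ is $\mathcal L(g\circ f)=P(g(f(X))\ne Y)$, and $\mathcal L^*$ is the Bayes risk. We call $g$ *even* if $g(-z)=g(z)$. Up to scaling, the matrices $B_y^{-1}$ are the compression operators of ReduNet. They define scores, an even classifier and a posterior estimate:

$$
q_y(z)=z^\top B_y^{-1}z,\qquad g_f(z)=\arg\min_yq_y(z),\qquad
\hat\eta_y(z)=\frac{p_y\,(1/q_y(z)-1)}{\sum_kp_k\,(1/q_k(z)-1)} .\tag{2}
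$$

Ties go to the smallest label, and $\hat\eta=p$ if the denominator vanishes.

### 2.2 The value of one coding direction

For $u,t>0$, $\lambda\ge0$ and any $\ell\in[0,\infty)^K$, define

$$
\begin{gathered}
h(u,\ell)=\frac12\log(1+u)-\frac12\sum_yp_y\log(1+u\ell_y),\\
H(t,\ell)=t\,h(1/t,\ell),\qquad H(0,\ell)=0,\qquad
\psi_\lambda(\ell)=\sup_{t\ge0}\{H(t,\ell)-\lambda t\}.
\end{gathered}\tag{3}
$$

Suppose that a set of inputs with mass $u$ under $a\mu$, and mean likelihood ratio $\ell$, is given a coordinate of its own. That coordinate contributes $h(u,\ell)$ to $J$. Thus $t=1/u$ is the number of dimensions per unit mass, $H$ is the value per unit mass, and $\psi_\lambda$ is the best net value when a dimension costs $\lambda$.

For $\ell\in\Lambda$, Jensen's inequality gives $h\ge0$. As $u\to\infty$, $2h(u,\ell)$ tends to the reverse divergence

$$D(\ell)=-\sum_yp_y\log\ell_y=\mathrm{KL}(p\,\|\,\eta)\in[0,\infty].$$

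## 3 Optimal coding geometry is determined by the posterior

The matrices $B_1,\dots,B_K$ need not commute, so $J$ does not in general split into contributions of single directions. Our first result bounds it by such a sum. We allow arbitrary norms and weights, because later proofs perturb both.

**Lemma 3.1 (Spectral coding bound).** *Let $a>0$, and let $f:\mathcal X\to\mathbb R^n$ and $\ell:\mathcal X\to[0,\infty)^K$ be any bounded measurable maps. Define $J_\ell(f)$ by Equation (1). Let $u_1,\dots,u_r$ be the positive eigenvalues of $B-I$, with orthonormal eigenvectors $v_i$, and put $\phi_i=\sqrt{a/u_i}\,v_i^\top f$. Then, for every $\lambda\ge0$,*

$$
J_\ell(f)\le\sum_{i=1}^r\int h(u_i,\ell)\,\phi_i^2\,d\mu\le\lambda n+a\int\psi_\lambda(\ell)\,\|f\|^2d\mu .\tag{4}
$$

The next lemma solves the scalar problem that defines $\psi_\lambda$.

**Lemma 3.2 (Optimal dimension per unit mass).** *Let $\ell\in\Lambda\setminus\{\mathbf 1\}$ and $\lambda\ge0$.*

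1. *The function $t\mapsto H(t,\ell)-\lambda t$ has a unique maximiser $t_\lambda(\ell)\in[0,\infty)$. It increases strictly before this point and decreases strictly after it.*
2. *We have $t_\lambda(\ell)>0$ if and only if $D(\ell)>2\lambda$. As a function of $\lambda$, $t_\lambda(\ell)$ is continuous, is nonincreasing and tends to zero.*
3. *We have $\max\{1/3,\sqrt{\min_y\ell_y}\}\le t_0(\ell)\le\sqrt{\max_y\ell_y}$. For two equiprobable classes, $t_0(\ell)<1$.*

Since $H(\cdot,\mathbf 1)=0$, we set $t_\lambda(\mathbf 1)=0$. Define the *water level*, the *allocation* and the *retained set* by

$$
\begin{gathered}
\lambda_*=\min\Big\{\lambda\ge0:\int t_\lambda(\ell)\,d\mu\le\epsilon^2\Big\},\qquad t(x)=t_{\lambda_*}(\ell(x)),\\
R=\{x:t(x)>0\}=\{x:\mathrm{KL}(p\,\|\,\eta(x))>2\lambda_*\}.
\end{gathered}\tag{5}
$$

By Lemma 3.2 and dominated convergence, the minimum exists, and $\int t\,d\mu=\epsilon^2$ whenever $\lambda_*>0$.

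**Theorem 3.3 (The population optimum).** *Let*

$$\Phi=\min_{\lambda\ge0}\Big\{\lambda+\epsilon^{-2}\int\psi_\lambda(\ell)\,d\mu\Big\}.$$

*The minimum is attained at $\lambda_*$ and equals $\epsilon^{-2}\int H(t,\ell)\,d\mu$. Moreover,*

$$J_d^*\le d\,\Phi\quad\text{for every }d,\qquad \lim_{d\to\infty}J_d^*/d=\Phi .$$

For balanced deterministic binary labels and $\lambda_*>0$, the bound at $d=2$ is $\log(1+a/2)-\frac12\log(1+a)$. This is the sharp binary bound of Zhou et al. (2026a).

We call $\gamma(f)=\Phi-J(f)/d\ge0$ the *coding gap*. By Theorem 3.3, $(f_d)$ is asymptotically optimal exactly when $\gamma(f_d)\to0$.

**Theorem 3.4 (What optimal encoders keep).** *Let $(f_d)$ be any asymptotically optimal sequence.*

1. *Retained features become common eigenvectors of the compression operators: for every $y$,*
$$\int_R\Big\|B_y^{-1}f_d-\frac{t}{t+\ell_y}\,f_d\Big\|^2d\mu\to0 .$$
*Consequently, $\hat\eta(f_d(x))\to\eta(x)$ in probability on $R$.*

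2. *Fix a finite Borel partition of the probability simplex, and let $j(x)$ index the cell containing $\eta(x)$. There are mutually orthogonal subspaces $V_{d,j}\subseteq\mathbb R^d$ such that*
$$\int_R\operatorname{dist}\big(f_d(x),V_{d,j(x)}\big)^2d\mu\to0 .$$

3. *If $\lambda_*>0$, there are subspaces $W_d$ of dimension $o(d)$ such that*
$$\int_{\mathcal X\setminus R}\operatorname{dist}(f_d,W_d)^2\,d\mu\to0 .$$

**Meaning and scope.** Two groups of retained inputs are separated whenever their posteriors differ, even if their most likely label is the same. Within $R$, no label information is lost in the limit. The set $R$ does not depend on $d$, so adding dimensions does not enlarge it. The reason is that $a=d/\epsilon^2$ makes the demand for dimensions grow at the same rate as the supply.

## 4 Optimal coding ensures optimal prediction only at coarse precision

Fix $K$ and suppose that the classes are equiprobable. We call MCR² *Bayes consistent at precision $\epsilon$* if

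$$\inf_g\mathcal L(g\circ f_d)\to\mathcal L^*$$

for every such distribution and every asymptotically optimal sequence. Define

$$\epsilon_K^2=\sup_{\ell\in\Lambda}t_0(\ell).$$

**Theorem 4.1 (Sharp threshold for Bayes consistency).** *For $K$ equiprobable classes, MCR² is Bayes consistent at precision $\epsilon$ if and only if $\epsilon\ge\epsilon_K$. The threshold satisfies $\epsilon_2=1$ and $1\le\epsilon_K\le K^{1/4}$. More precisely:*

1. *If $\epsilon\ge\epsilon_K$, then $\mathcal L(g_{f_d}\circ f_d)\to\mathcal L^*$ for every distribution and every asymptotically optimal sequence.*
2. *If $\epsilon<\epsilon_K$, there are a distribution and a constant $c>0$ with the following property. For all large $d$, maximisers of $J$ exist, and every maximiser $f$ satisfies $\mathcal L(g\circ f)\ge\mathcal L^*+c$ for every even classifier $g$. If $K\ge3$, this holds for every classifier. If $K=2$, it holds for every classifier at some maximiser.*

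The qualification for $K=2$ is unavoidable. The objective ignores the sign of $f(x)$, and a sign can store a binary label (Appendix C.3). The two halves of the theorem come from the next two results.

### 4.1 A risk bound when the water level is zero

If $\epsilon\ge\epsilon_K$, then $\lambda_*=0$ for every distribution. In that case the coding gap controls the excess risk.

**Proposition 4.2 (Dimension-free calibration).** *Suppose that the classes are equiprobable and $\lambda_*=0$. For any $d$ and any encoder $f$, let $\Delta(x)=\max_y\eta_y(x)-\eta_{g_f(f(x))}(x)$. Then*

$$\int\Delta^2\,d\mu\le11K\epsilon^2\gamma(f).$$

*Hence, for any target distribution $Q$ with the same posterior and with input density $w$ relative to $\mu$,*

$$\mathcal L_Q(g_f\circ f)-\mathcal L_Q^*\le\epsilon\,\|w\|_{L^2(\mu)}\sqrt{11K\gamma(f)} .\tag{6}$$

Zhou et al. (2026a) leave open whether coding quality gives a guarantee once the density ratio is controlled. Equation (6) provides one.

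### 4.2 Exact collapse when the water level is positive

Theorem 3.4 confines the inputs outside $R$ to $o(d)$ dimensions. This alone does not imply a loss of information, since $K$ dimensions suffice to store a label, and an unrestricted classifier can read arbitrarily small differences between features. Inconsistency therefore requires an exact statement. The following theorem holds for arbitrary class probabilities.

**Theorem 4.3 (Collapse onto one line).** *Suppose that $\ell(X)$ takes finitely many values and that $G=\mathcal X\setminus R$ has positive probability. Let $\kappa_y=\operatorname{ess\,inf}_G\ell_y$, and assume that $\kappa_y>0$ for all $y$ and*

$$k:=-\frac12\sum_yp_y\log\kappa_y<\lambda_* .\tag{7}$$

*Then maximisers of $J$ exist. For all sufficiently large $d$, every maximiser $f$ admits a unit vector $v$ such that*

$$f(x)\in\{v,-v\}\ \text{ for almost every }x\in G,\qquad f(x)\perp v\ \text{ for almost every }x\in R .$$

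**Why the objective discards label information.** The unit-norm constraint forces the encoder to place the inputs of $G$ somewhere. A second direction could separate their labels, but that direction earns about $\lambda_*$ if it is used to spread the retained inputs. Under condition (7), the latter use is more valuable. The proof shows that even a very small departure from the line lowers the objective.

## 5 Discussion and scope

**Why deterministic labels hide the threshold.** Since $J\le\frac12\log\det B\le\frac d2\log(1+\epsilon^{-2})$, we have $\lambda_*\le\Phi\le\frac12\log(1+\epsilon^{-2})$. An input is therefore always retained if $\mathrm{KL}(p\|\eta(x))>\log(1+\epsilon^{-2})$. Deterministic labels have infinite divergence, so they are retained at every precision.

**The coding interpretation and consistency are in conflict.** The parameter $\epsilon$ is meant to be the distortion tolerated by a lossy code. When $\epsilon\ge1$, the zero vector already approximates every unit feature within that distortion. Consistency for all distributions thus holds only at precisions for which the underlying coding problem is trivial.

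**Label noise and environmental features.** Appendix C gives two applications. Homogeneous label noise leaves the clean classes asymptotically orthogonal at every precision. By contrast, when a stable feature is slightly noisy, fine precision can erase it on exactly those inputs where an environmental feature disagrees with it. Coarse precision removes this failure.

**Scope of the results.** We study unrestricted encoders at the population level, and we make no claim about which solution gradient descent finds. The failure in Theorem 4.1 concerns exact maximisers. Some asymptotically optimal encoders avoid it, because reserving $K$ coordinates for the Bayes labels outside $R$ costs only $o(d)$. Condition (7) is sufficient for collapse, and we do not claim that it is necessary. For $K\ge3$, the threshold is given by a finite-dimensional optimisation that we bound but do not evaluate in closed form.

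## 6 Conclusion

Population MCR² allocates dimensions according to the posterior, at a price fixed by the coding precision. Inputs that can pay this price keep their full posterior in an orthogonal geometry. The others receive a vanishing share of the dimensions and can collapse onto one line. For equiprobable classes, the objective is Bayes consistent exactly when the price is zero for every distribution.

## Reproducibility statement

All results are theoretical and are proved in Appendices B and C. Beyond standard linear algebra and measure theory, the only external result used is the Golden–Thompson inequality, which is stated in Appendix B.1.

## Appendix overview

| Appendix | Content | Main-text result |
|---|---|---|
| A | Related work | Section 1 |
| B.1, B.2 | Spectral bound and scalar problem | Lemmas 3.1 and 3.2 |
| B.3, B.4 | Optimal value and geometry | Theorems 3.3 and 3.4 |
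| B.5, B.6 | Calibration and collapse | Proposition 4.2 and Theorem 4.3 |
| B.7 | Consistency threshold | Theorem 4.1 |
| C | Label noise, environments and signs | Sections 4 and 5 |

## A Related work

### A.1 Optimal solutions of coding-rate objectives

MCR² builds on the lossy coding rate of Ma et al. (2007). Yu et al. (2020) and Chan et al. (2022) characterise its global optima under class-wise rank and norm constraints. Wang et al. (2024) characterise the local and global maximisers of a regularised version, and Wang et al. (2026) prove error bounds near them. All of these works give each sample one label and a free feature vector.

Wang et al. (2024) observe that, under class imbalance, regularised optima can send whole classes to zero. This is the closest precedent we know for Theorem 4.3. Our collapse occurs with unit-norm features and even with balanced classes, and it is driven by label uncertainty.

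Our starting point is Zhou et al. (2026a), who compute the population optimum for $K=d=2$ with deterministic labels. Zhou et al. (2026b) study label noise for fixed features that are assumed to be orthogonal and isotropic. Corollary C.1 derives the orthogonality from optimality. To our knowledge, no earlier work solves the population problem for general posteriors or decides its Bayes consistency.

### A.2 Consistency, quantisation and the tools used

Proposition 4.2 is an analogue of the calibration inequalities of Zhang (2004) and Bartlett et al. (2006). Tsitsiklis (1993) shows that quantisers of the likelihood ratio are optimal for a broad class of divergences. Nguyen et al. (2009) show that optimising a quantiser for a surrogate loss need not be optimal for classification. In our setting, encoders need not be quantisers, and inconsistency persists as their capacity grows.

The multiplier $\lambda_*$ follows the pattern of classical water-filling (Cover and Thomas, 2006), and the mean of $D(\ell(X))$ is the lautum information of Palomar and Verdú (2008). Classifying by compression scores goes back to Wright et al. (2007) and Chan et al. (2022). Our proofs also use a case of the operator Jensen inequality (Davis, 1957) and the envelope argument of Danskin (1967), both proved where they are needed.

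## B Proofs of the main results

### B.1 Spectral coding bound

*Proof of Lemma 3.1.*

**Step 1: Reduce to the span of the features.** Almost every $f(x)$ lies in the span of $v_1,\dots,v_r$. The functions $\phi_i$ are orthonormal in $L^2(\mu)$, and $\sum_iu_i\phi_i^2=a\|f\|^2$ almost everywhere. Fix $y$, and put $U=\operatorname{diag}(u_i)$ and $L=(\int\ell_y\phi_i\phi_j\,d\mu)_{ij}\succeq0$. Then

$$\det B_y=\det(I+U^{1/2}LU^{1/2})=\det U\cdot\det(U^{-1}+L).$$

**Step 2: Separate the eigenvalues.** The Golden–Thompson inequality states that $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for real symmetric $M,N$ (Golden, 1965; Thompson, 1965). Using $\log z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$, we obtain

$$
\begin{aligned}
\log\det(U^{-1}+L)&=\int_0^\infty\big(re^{-s}-\operatorname{tr}e^{-s(U^{-1}+L)}\big)\frac{ds}s\\
&\ge\sum_i\int_0^\infty\big(e^{-s}-e^{-s/u_i}[e^{-sL}]_{ii}\big)\frac{ds}s
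=\sum_i\big[\log(u_i^{-1}I+L)\big]_{ii}.
\end{aligned}
$$

**Step 3: Return to the inputs.** For $z\in\mathbb R^r$, write $\phi_z=\sum_jz_j\phi_j$. For $c>0$,

$$
[(cI+L)^{-1}]_{ii}=\max_z\int\big(2\phi_i\phi_z-(c+\ell_y)\phi_z^2\big)d\mu\le\int\frac{\phi_i^2}{c+\ell_y}\,d\mu .
$$

The formula $\log z=\int_0^\infty\big((1+s)^{-1}-(z+s)^{-1}\big)ds$ then gives $[\log(cI+L)]_{ii}\ge\int\log(c+\ell_y)\phi_i^2\,d\mu$. Taking $c=1/u_i$ and using Steps 1 and 2,

$$\log\det B_y\ge\sum_i\int\log(1+u_i\ell_y)\,\phi_i^2\,d\mu .$$

**Step 4: Combine the classes.** Since $\log\det B=\sum_i\log(1+u_i)$, the first inequality in (4) follows. The definition of $\psi_\lambda$ gives $h(u,\ell)\le\lambda+u\psi_\lambda(\ell)$. Together with $r\le n$ and $\sum_iu_i\phi_i^2=a\|f\|^2$, this proves the second. ∎

### B.2 The scalar problem

For every $\ell\in[0,\infty)^K$ and $t>0$,

$$H(t,\ell)=-\frac12\sum_yp_y\int_1^{\ell_y}\frac{t}{t+s}\,ds .\tag{8}$$

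In particular, $H(t,\cdot)$ and $\psi_\lambda$ are $p_y/2$-Lipschitz in the coordinate $\ell_y$, uniformly in $t$.

*Proof of Lemma 3.2.*

**Step 1: A monotone derivative.** Differentiating (8) gives

$$
2(1+t)^2\partial_tH=-\sum_yp_y\int_1^{\ell_y}s\Big(\frac{1+t}{t+s}\Big)^2ds=\sum_yp_y\int_1^{\ell_y}\frac{(s-1)(s-t^2)}{(t+s)^2}\,ds .\tag{9}
$$

The second equality adds $\sum_yp_y(\ell_y-1)=0$. The ratio $(1+t)/(t+s)$ increases in $t$ for $s>1$ and decreases for $s<1$. The middle expression is therefore strictly decreasing in $t$, and so is $(1+t)^2(\partial_tH-\lambda)$.

**Step 2: Locate the change of sign.** As $t\downarrow0$, $2\partial_tH\to D(\ell)$. The last expression in (9) is negative for $t^2\ge\max_y\ell_y$. This proves part 1, the criterion $D(\ell)>2\lambda$ and the upper bound on $t_0$.

For $t>0$, the derivative $\partial_tH-\lambda$ is strictly positive below $t_\lambda$ and strictly negative above it. At a fixed $t\neq t_\lambda$, its sign survives small changes of $\lambda$, which gives continuity. Monotonicity and $t_\lambda\to0$ follow from $\{t>0:\partial_tH>\lambda\}=(0,t_\lambda)$. The same identity shows that $t_\lambda$ is measurable in $\ell$.

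**Step 3: The remaining bounds.** The last expression in (9) is positive for $0<t^2\le\min_y\ell_y$, so $t_0\ge\sqrt{\min_y\ell_y}$.

At $t=1/3$, each integral with $\ell_y\ge1/9$ and $\ell_y\ne1$ is positive. Each integral with $\ell_y<1/9$ is at least its value at $\ell_y=0$, which is $\frac{16}9(\log4-\frac34)-1>0$. Hence $t_0>1/3$.

For two equiprobable classes, write $\ell=(1+\rho,1-\rho)$, where we may assume $0<\rho\le1$. At $t=1$, expression (9) equals

$$\frac12\int_0^\rho z^2\Big(\frac1{(2+z)^2}-\frac1{(2-z)^2}\Big)dz<0 ,$$

so $t_0<1$. ∎

### B.3 The population optimum

*Proof of Theorem 3.3.*

**Step 1: The upper bound.** For every $\lambda\ge0$,

$$\lambda+\epsilon^{-2}\int\psi_\lambda(\ell)\,d\mu\ge\epsilon^{-2}\int H(t,\ell)\,d\mu+\lambda\Big(1-\epsilon^{-2}\int t\,d\mu\Big)\ge\epsilon^{-2}\int H(t,\ell)\,d\mu .$$

Both inequalities are equalities at $\lambda_*$. This identifies $\Phi$, and Lemma 3.1 gives $J_d^*\le d\Phi$.

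**Step 2: A matching encoder.** Fix $\delta>0$. Partition $\mathcal X$, up to a null set, into finitely many cells $X_j$ of positive measure on which $t$ and $\ell$ vary by at most $\delta$. Let $\bar t_j$ be the mean of $t$ on $X_j$, and put

$$n_j=\big\lfloor(d-1)\mu(X_j)\bar t_j/\epsilon^2\big\rfloor .$$

Then $\sum_jn_j\le d-1$. Since $\mu$ is atomless, we can split $X_j$ into $n_j$ pieces of equal measure. Map each piece to its own basis vector, and map all cells with $n_j=0$ to one unused basis vector.

All matrices in (1) are now diagonal. A piece $P$ with mean likelihood ratio $\ell_P$ contributes $a\mu(P)H\big(1/(a\mu(P)),\ell_P\big)$, and the extra basis vector contributes a nonnegative amount. If $P\subseteq X_j$ and $\bar t_j>0$, then $1/(a\mu(P))\to\bar t_j$.

On $[0,\infty)\times\Lambda$, the function $H$ is continuous, including at $t=0$, because $0\le H\le\frac t2\log(1+1/t)$. It is therefore uniformly continuous on the bounded range that occurs here. Hence $\liminf_dJ_d^*/d\ge\epsilon^{-2}\int H(t,\ell)\,d\mu-o_\delta(1)$. Let $\delta\to0$. ∎

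### B.4 Geometry of asymptotically optimal encoders

Write $\psi=\psi_{\lambda_*}$. We first record an inequality that is also used in Appendix B.5. Let $f$ be an encoder, and let $\ell':\mathcal X\to[0,\infty)^K$ be bounded and measurable. It may depend on $f$. Concavity of $\log\det$ and Lemma 3.1 give

$$J(f)-\frac a2\sum_yp_y\int(\ell_y'-\ell_y)\,q_y(f)\,d\mu\le J_{\ell'}(f)\le\lambda_*d+a\int\psi(\ell')\,d\mu .$$

Since $J(f)=\lambda_*d+a\int\psi(\ell)\,d\mu-d\gamma(f)$, this rearranges to

$$\int\Big[\psi(\ell)-\psi(\ell')-\frac12\sum_yp_y(\ell'_y-\ell_y)\,q_y(f)\Big]d\mu\le\epsilon^2\gamma(f).\tag{10}$$

*Proof of Theorem 3.4.* On $R$, put $\theta_y=t/(t+\ell_y)$.

**Step 1: Spectral concentration.** Define $\omega_x(s)=\psi(\ell(x))-H(s,\ell(x))+\lambda_*s\ge0$. The first inequality in (4) and $r\le d$ imply

$$\int\sum_i(v_i^\top f_d(x))^2\,\omega_x(1/u_i)\,d\mu(x)\le\epsilon^2\gamma(f_d)\to0 .\tag{11}$$

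Suppose that $x\in R$ or $\lambda_*>0$. For each $\delta>0$, $\omega_x$ is bounded away from zero on $\{s:|s-t(x)|\ge\delta\}$. This follows from Lemma 3.2, or from $\omega_x(s)=\lambda_*s$ if $\ell(x)=\mathbf 1$.

In particular, if $\lambda_*>0$, the distance from $f_d$ to $\operatorname{span}\{v_i:u_i>1/\delta\}$ tends to zero in probability on $\mathcal X\setminus R$, and hence in $L^2$. This span has dimension at most $a\delta$, because $\sum_iu_i=a$. Letting $\delta\to0$ slowly enough proves part 3.

**Step 2: Differentiate $\psi$.** Fix $x\in R$, and let $\sigma\to0$ with $\ell_y+\sigma\ge0$. We claim that

$$\psi(\ell+\sigma\mathbf b_y)-\psi(\ell)=-\tfrac12p_y\sigma\,\theta_y+o(|\sigma|).\tag{12}$$

The lower bound follows by evaluating the supremum at $t=t(x)$ and using (8). For the upper bound, choose $t_\sigma$ attaining the supremum for $\ell+\sigma\mathbf b_y$ to within $\sigma^2$. By the Lipschitz bound, $\omega_x(t_\sigma)\to0$, so $t_\sigma\to t(x)>0$. The left side of (12) is at most $\sigma^2+H(t_\sigma,\ell+\sigma\mathbf b_y)-H(t_\sigma,\ell)$, and (8) gives the claim.

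**Step 3: Convergence of the scores.** Fix $\sigma>0$. Apply (10) with $\ell'=\ell+\sigma\mathbf b_y$ on $R\cap\{q_y(f_d)<\theta_y\}$ and $\ell'=\ell$ elsewhere. Apply it again with $\ell'=\ell-\sigma\mathbf b_y$ on $R\cap\{q_y(f_d)>\theta_y,\ \ell_y\ge\sigma\}$ and $\ell'=\ell$ elsewhere. Where $\ell_y=0$, we already have $q_y\le1=\theta_y$. Adding the two bounds gives

$$\int_R|q_y(f_d)-\theta_y|\,d\mu\le\frac{4\epsilon^2\gamma(f_d)}{p_y\sigma}+\mu(0<\ell_y<\sigma)+e(\sigma).$$

Here $e(\sigma)$ is the integral of the absolute remainders in (12), divided by $p_y\sigma/2$. It does not depend on $d$, and it tends to zero by dominated convergence, because $\psi$ is Lipschitz. Let $d\to\infty$ and then $\sigma\to0$. Thus $q_y(f_d)\to\theta_y$ in $L^1(R)$. Since $1/\theta_y-1=\ell_y/t$, we also obtain $\hat\eta(f_d)\to\eta$ in probability on $R$.

**Step 4: Common eigenvectors.** The integrand in part 1 is bounded, so it suffices to prove almost-everywhere convergence along a further subsequence of any given subsequence. We may thus assume that, for almost every $x\in R$, the integrand in (11) tends to zero and $q_y(f_d(x))\to\theta_y(x)$ for all $y$.

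Fix such an $x$. By Step 1, there are $\delta_d\to0$ such that the projection $z$ of $f_d(x)$ onto $\operatorname{span}\{v_i:|u_i-1/t(x)|\le\delta_d\}$ satisfies $\|z-f_d(x)\|\to0$. Then

$$z^\top Bz\to1+1/t(x)=\sum_yp_y/\theta_y,\qquad z^\top B_y^{-1}z\to\theta_y ,$$

where the second limit uses $\|B_y^{-1}\|\le1$. Because $B=\sum_yp_yB_y$,

$$\sum_yp_y\big\|B_y^{1/2}z-\theta_y^{-1}B_y^{-1/2}z\big\|^2=z^\top Bz-2\|z\|^2\sum_y\frac{p_y}{\theta_y}+\sum_y\frac{p_y}{\theta_y^2}\,z^\top B_y^{-1}z\to0 .$$

Multiplying each vector by the contraction $\theta_yB_y^{-1/2}$ gives $\theta_yz-B_y^{-1}z\to0$. This proves part 1.

**Step 5: Orthogonal subspaces.** On $R$, the posterior is a Borel function of $\theta\in[0,1]^K$, and hence so is the integer $j(x)$. Given $\delta>0$, choose a polynomial $P$ with $\int_R(P(\theta)-j)^2d\mu\le\delta$.

Substitute $B_1^{-1},\dots,B_K^{-1}$ into $P$, averaging each monomial over all orders of its factors. This gives a symmetric matrix $M$. The substituted matrices are contractions, so part 1 and a telescoping sum give $Mf_d-P(\theta)f_d\to0$ in $L^2(R)$.

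Let $V_{d,j}$ be the spectral subspace of $M$ for the interval $(j-\frac12,j+\frac12)$. These subspaces are mutually orthogonal, and $\operatorname{dist}(z,V_{d,j})\le2\|Mz-jz\|$ for every $z$. The integral in part 2 therefore has limit superior at most $4\delta$. Let $\delta\to0$ slowly enough. ∎

### B.5 Dimension-free calibration

*Proof of Proposition 4.2.*

**Step 1: Average two likelihood ratios.** At each $x$, let $y^*$ be the smallest Bayes label and let $\hat y=g_f(f(x))$. Obtain $\ell'\in\Lambda$ by replacing $\ell_{y^*}$ and $\ell_{\hat y}$ with their mean $m$. Their original values are $m\pm K\Delta/2$. Since $q_{\hat y}\le q_{y^*}$, we have $\sum_yp_y(\ell_y'-\ell_y)q_y\le0$. Equation (10) gives

$$\int\big[\psi_0(\ell)-\psi_0(\ell')\big]d\mu\le\epsilon^2\gamma(f).$$

**Step 2: Bound the integrand.** If $\Delta=0$, the integrand vanishes. Otherwise $m\le K/2$. Put $s=t_0(\ell')$ if $\ell'\ne\mathbf 1$, and $s=1$ if $\ell'=\mathbf 1$. In both cases $\psi_0(\ell')=H(s,\ell')$ and $1/3\le s\le\sqrt K$. Hence

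$$
\psi_0(\ell)-\psi_0(\ell')\ge H(s,\ell)-H(s,\ell')=-\frac s{2K}\log\Big(1-\frac{K^2\Delta^2}{4(s+m)^2}\Big)\ge\frac{sK\Delta^2}{2(2s+K)^2}.
$$

The function $(2s+K)^2/s$ is convex and is at most $16K^2/3$ at both ends of $[1/3,\sqrt K]$. The last expression is therefore at least $3\Delta^2/(32K)\ge\Delta^2/(11K)$.

Finally, the target excess risk equals $\int\Delta w\,d\mu$, so (6) follows from the Cauchy–Schwarz inequality. ∎

### B.6 Collapse onto one line

*Proof of Theorem 4.3.* Write $\lambda=\lambda_*$. Since $\sum_yp_y\kappa_y\le1$, Jensen's inequality gives $k\ge0$. Thus $\lambda>0$ and $\int t\,d\mu=\epsilon^2$.

Split $R$ into sets $R_j$ of positive measure on which $\ell$ equals a constant $\ell^j$. Put

$$t_j=t_\lambda(\ell^j)>0,\quad\psi_j=\psi_\lambda(\ell^j)>0,\quad m_j=a\mu(R_j),\quad\Psi=\sum_jm_j\psi_j,\quad m_G=a\mu(G).$$

Then $\sum_jm_jt_j=d$, and all the masses are of order $d$. Let $\bar\ell$ be the mean of $\ell$ on $G$. Implied constants may depend on the distribution and on $\epsilon$, but not on $d$ or on the maximiser.

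We use the following fact. If $E\subseteq\mathcal X$ is measurable, every positive semidefinite matrix of trace $a\mu(E)$ equals $a\int_Eff^\top d\mu$ for some unit-norm $f$. Indeed, split $E$ in proportion to the eigenvalues and map the pieces to the eigenvectors. As $\ell$ takes finitely many values, $J$ is a continuous function of finitely many such matrices. Maximisers therefore exist by compactness.

**Step 1: A lower bound on the optimum.** Choose integers $n_j=m_jt_j+O(1)$ with sum $d-1$. Spread $R_j$ evenly over $n_j$ basis vectors of its own, and map $G$ to the remaining basis vector. The set $R_j$ contributes

$$m_jH(n_j/m_j,\ell^j)=\lambda n_j+m_j\big(\psi_j-O(d^{-2})\big),$$

because $t_j$ is an interior maximiser of a smooth function. Hence

$$J_d^*\ge\lambda(d-1)+\Psi+h(m_G,\bar\ell)-O(1/d).\tag{13}$$

**Step 2: Lower the weights on $G$.** Let $f$ be a maximiser. Use the notation of Lemma 3.1, with $u_1\ge u_2\ge\cdots$. Let $\tilde\ell$ equal $\kappa$ on $G$ and $\ell$ on $R$, and let $\tilde B_y\preceq B_y$ be the corresponding class matrices. Define

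$$\pi_i=\int_G\phi_i^2\,d\mu,\qquad \xi=\sum_i\int_R\big(\lambda+u_i\psi_\lambda(\ell)-h(u_i,\ell)\big)\phi_i^2\,d\mu,\qquad S=a\int_Rff^\top d\mu .$$

Every integrand in $\xi$ is nonnegative. Also $\sum_iu_i\pi_i=m_G$ and $v_i^\top Sv_i=u_i(1-\pi_i)$.

The function $s\mapsto\log(u+1/s)$ is convex and decreasing. Hence $\sum_yp_y\log(u+1/\kappa_y)\ge\log(u+1)$, which says that $h(u,\kappa)\le k$. Lemma 3.1 now gives

$$J(f)\le J_{\tilde\ell}(f)\le\lambda d+\Psi-(\lambda-k)\sum_i\pi_i-\xi .\tag{14}$$

Comparison with (13) shows that $\xi=O(1)$. Since $h(u,\ell)\le\frac12\log(1+u)$, there are constants $c_0,C_0>0$ such that $\lambda+u\psi_j-h(u,\ell^j)\ge c_0u$ for all $j$ and all $u\ge C_0$. Therefore

$$\sum_{i:\,u_i\ge C_0}u_i(1-\pi_i)\le\xi/c_0 .\tag{15}$$

The compression of $S$ to the span of these $v_i$ has trace $O(1)$. Its compression to the orthogonal complement has norm at most $C_0$, because $S\preceq B-I$. As $S\succeq0$, we conclude that $\|S\|=O(1)$. In particular,

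$$u_1\le m_G+O(1),\qquad\|\tilde B_y\|\le\kappa_ym_G+O(1).$$

**Step 3: Approximate collapse.** For $M\succeq0$, we have $\det(I+M)\ge1+\operatorname{tr}M$. Since $\operatorname{tr}(B_y-\tilde B_y)=m_G(\bar\ell_y-\kappa_y)$,

$$\log\det B_y-\log\det\tilde B_y\ge\log\Big(1+\frac{m_G(\bar\ell_y-\kappa_y)}{\|\tilde B_y\|}\Big)\ge\log\frac{\bar\ell_y}{\kappa_y}-O(1/d).$$

Moreover, $h(m_G,\bar\ell)=\frac12D(\bar\ell)+O(1/d)$. Thus $J(f)\le J_{\tilde\ell}(f)+h(m_G,\bar\ell)-k+O(1/d)$. Combining this with (13) and (14) gives

$$(\lambda-k)\Big(\sum_i\pi_i-1\Big)+\xi\le O(1/d).$$

On the other hand, $\sum_i\pi_i\ge m_G/u_1\ge1-O(1/d)$. It follows that

$$\xi=O(1/d),\qquad\sum_i\pi_i=1+O(1/d),\qquad u_1=m_G+O(1).$$

By (15), $u_1(1-\pi_1)=O(1/d)$, and hence $\sum_{i\ge2}\pi_i=O(1/d)$. For $i\ge2$, we then have $u_i\le\|S\|/(1-\pi_i)=O(1)$.

Put $v=v_1$ and write $f=f_0v+f_\perp$ with $f_\perp\perp v$. We have shown that

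$$T:=a\int_G\|f_\perp\|^2d\mu=\sum_{i\ge2}u_i\pi_i=O(1/d),\qquad Z:=a\int_Rf_0^2\,d\mu=u_1(1-\pi_1)=O(1/d).$$

It remains to prove that $T=Z=0$.

**Step 4: Split off the line.** On $v^\perp$, define

$$A_y=I+a\int_R\ell_yf_\perp f_\perp^\top d\mu,\qquad A=\sum_yp_yA_y,\qquad N=a\int_Gf_\perp f_\perp^\top d\mu .$$

Then $A_y\succeq I$, $\|A_y\|=O(1)$ and $\operatorname{tr}N=T$. Let

$$F_0=\frac12\log\det A-\frac12\sum_yp_y\log\det A_y .$$

This is the value of (1), with the same $a$, for the map that equals $f_\perp$ on $R$ and zero on $G$.

As $v$ is an eigenvector of $B$, we have $\int f_0f_\perp\,d\mu=0$ and $\det B=(1+m_G-T+Z)\det(A+N)$.

Next, $\det B_y$ is the product of $v^\top B_yv=1+m_G\bar\ell_y+O(T+Z)$ and the determinant of the Schur complement on $v^\perp$. Schur complements are monotone in the semidefinite order, so this complement dominates that of $\tilde B_y$. The latter is

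$$A_y+\kappa_yN-\frac{\zeta_y\zeta_y^\top}{v^\top\tilde B_yv},\qquad \zeta_y=a\int\tilde\ell_yf_0f_\perp\,d\mu=a\int_R(\ell_y-\kappa_y)f_0f_\perp\,d\mu .$$

By Cauchy–Schwarz, $\|\zeta_y\|^2=O(Z\|S\|)=O(Z)$, while $v^\top\tilde B_yv\ge\kappa_y(m_G-T)$. The rank-one term therefore changes the log-determinant by $O(Z/d)$. We also have

$$
\begin{aligned}
\log\det(A+N)&\le\log\det A+\operatorname{tr}(A^{-1}N),\\
\log\det(A_y+\kappa_yN)&\ge\log\det A_y+\kappa_y\operatorname{tr}(A_y^{-1}N)-O(T^2).
\end{aligned}
$$

Put $\Gamma=\sum_yp_y\kappa_yA_y^{-1}-A^{-1}$. Since $T^2=O(T/d)$, these estimates give

$$J(f)\le h(m_G,\bar\ell)+F_0-\tfrac12\operatorname{tr}(\Gamma N)+O\big((T+Z)/d\big).\tag{16}$$

As $\|\Gamma\|\le1$, Equations (13) and (16) imply

$$F_0\ge\lambda(d-1)+\Psi-O(1/d).\tag{17}$$

**Step 5: Mass of $G$ off the line has a positive cost.** Let $w\in v^\perp$ be a unit vector. For a positive definite $M$, the compression of $M$ to $w^\perp$ has determinant $\det M\cdot w^\top M^{-1}w$. Apply Lemma 3.1, with $n=d-2$, to the projection of $f_\perp$ onto $w^\perp$, set to zero on $G$. This gives

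$$F_0+\frac12\log(w^\top A^{-1}w)-\frac12\sum_yp_y\log(w^\top A_y^{-1}w)\le\lambda(d-2)+\Psi .$$

By (17) and the weighted arithmetic–geometric mean inequality,

$$\sum_yp_y\kappa_y\,w^\top A_y^{-1}w\ge e^{2(\lambda-k)-O(1/d)}\,w^\top A^{-1}w .$$

Since $\lambda>k$ and $\|A\|=O(1)$, there is a constant $c_1>0$ such that $\Gamma\succeq2c_1I$ for all large $d$. Thus $\frac12\operatorname{tr}(\Gamma N)\ge c_1T$.

**Step 6: Mass of $R$ on the line has a positive cost.** Let $S_j=a\int_{R_j}f_\perp f_\perp^\top d\mu$. Write $\operatorname{tr}S_j=m_j-z_j$, so that $z_j\ge0$ and $\sum_jz_j=Z$. For $|s_j|\le\frac12$, let $F(s)$ be obtained from $F_0$ by replacing each $S_j$ with $(1+s_j)S_j$.

The second derivatives of $F$ are $O(d)$, because they are fixed linear combinations of traces of products of matrices of bounded norm. Lemma 3.1 and (17) give

$$F(s)\le F_0+\sum_j\psi_jm_js_j+O(1/d).$$

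Take $s_j=-1/d$ and all other coordinates zero. Taylor's formula then yields $\partial_jF(0)\ge\psi_jm_j-O(1)$.

Now take $s_j=z_j/(m_j-z_j)$ for all $j$. A second use of Taylor's formula gives, for large $d$,

$$F(s)\ge F_0+\sum_j\big(\psi_j-O(1/d)\big)z_j-O(Z^2/d)\ge F_0+c_2Z,\qquad c_2=\tfrac12\min_j\psi_j .$$

**Step 7: Compare with a collapsed encoder.** For this last $s$, the matrix $(1+s_j)S_j$ has trace $m_j$. It is therefore realised by a unit-norm map from $R_j$ into $v^\perp$. Mapping $G$ to $v$ completes an encoder $f'$. By (16) and Steps 5 and 6,

$$J(f')=h(m_G,\bar\ell)+F(s)\ge J(f)+c_1T+c_2Z-O\big((T+Z)/d\big).$$

Since $f$ is a maximiser, $T=Z=0$ for all large $d$. ∎

### B.7 The consistency threshold

*Proof of Theorem 4.1.*

**Step 1: The value of the threshold.** By Lemma 3.2, $t_0\le\sqrt K$ on $\Lambda$, and $t_0(\ell)\to1$ as $\ell\to\mathbf 1$ with $\ell\neq\mathbf 1$. Hence $1\le\epsilon_K^2\le\sqrt K$. For $K=2$ we also have $t_0<1$, so $\epsilon_2=1$.

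**Step 2: Consistency.** If $\epsilon\ge\epsilon_K$, then $\int t_0(\ell)\,d\mu\le\epsilon^2$, so $\lambda_*=0$. Part 1 follows from Theorem 3.3 and Proposition 4.2 with $w=1$.

**Step 3: A distribution below the threshold.** Let $\epsilon<\epsilon_K$, and choose $\ell^\circ\in\Lambda$ with $t_0(\ell^\circ)>\epsilon^2$. By continuity, there are $\lambda_0>0$ and $\beta\in(0,1)$ such that $(1-\beta)\,t_{\lambda_0}(\ell^\circ)>\epsilon^2$. Choose $\rho\in(0,1)$ with $-\frac12\log(1-\rho)<\lambda_0$.

Let $X$ be uniform on $[0,1]$. On a set of measure $1-\beta$, let $\ell$ take the $K$ cyclic shifts of $\ell^\circ$ with equal probability. On the complement $G$, let it take the $K$ values $(1-\rho)\mathbf 1+\rho K\mathbf b_y$ with equal probability. The mean of $\ell$ is $\mathbf 1$, so $\eta=\ell/K$ defines a distribution with equiprobable classes.

The function $t_\lambda$ is invariant under permutations of the coordinates. Hence $\int t_{\lambda_0}(\ell)\,d\mu>\epsilon^2$, and so $\lambda_*>\lambda_0$. On $G$, we have $D(\ell)\le-\log(1-\rho)<2\lambda_*$, so $t=0$. Off $G$, $t$ is constant, and it is positive because $\int t\,d\mu=\epsilon^2$. Thus $G=\mathcal X\setminus R$, and (7) holds with $\kappa_y=1-\rho$.

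**Step 4: The excess risk.** By Theorem 4.3, for large $d$ every maximiser maps almost all of $G$ into $\{v,-v\}$. Any classifier therefore predicts at most two labels on $G$, and an even classifier predicts one. On the $y$th part of $G$, every label other than $y$ has excess conditional risk $\rho$.

The excess risk is thus at least $\beta\rho(K-2)/K$ for every classifier, and at least $\beta\rho(K-1)/K$ for even classifiers. Changing signs so that $f=v$ on $G$ gives a maximiser at which the second bound holds for every classifier. Take $c=\beta\rho/3$. Sequences of maximisers are asymptotically optimal, so consistency fails. ∎

## C Additional consequences and distinctions

### C.1 Homogeneous label noise

**Corollary C.1.** *Let the clean label $Y^\circ$ be a function of $X$ with a uniform distribution. Given $X$, draw $Y$ from row $Y^\circ$ of a doubly stochastic matrix whose rows are distinct permutations of one vector. For every $\epsilon>0$, every asymptotically optimal sequence for the noisy objective places the clean classes in asymptotically orthogonal subspaces, in the sense of Theorem 3.4. If each diagonal entry is strictly largest in its row, then $P(g_{f_d}(f_d(X))\ne Y^\circ)\to0$.*

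*Proof.* The observed classes are equiprobable, so $t(x)$ is constant by symmetry. If $\lambda_*=0$, it is positive because $\ell\ne\mathbf 1$. Otherwise it equals $\epsilon^2$. Thus $R=\mathcal X$. The clean label is a function of the posterior, so part 2 of Theorem 3.4 gives the subspaces. By part 1, $q_y(f_d)\to t/(t+\ell_y)$ in probability. Under the last assumption, this limit is uniquely smallest at $y=Y^\circ$. ∎

This covers symmetric noise at every rate below $1-1/K$. It gives a population-level explanation of the robustness observed by Yu et al. (2020).

### C.2 A noisy stable factor and an environmental factor

We modify the model of Zhou et al. (2026a) as follows. Let $Y$ be uniform on $K$ classes and let $X=(C,S,W)$, where $W$ is independent and uniform on $[0,1]$. Given $Y$, the features $C$ and $S$ are independent. The stable feature $C$ differs from $Y$ with probability $\alpha$ in every environment, and $S$ differs from $Y$ with probability $\delta_e$. Errors are uniform over the other labels.

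For finitely many sources with positive weights $w_e$ summing to one, let $J_{\mathrm{tr}}=\sum_ew_eJ_e$. The invariant objective ICR² of Zhou et al. (2026a) maximises $J_{\mathrm{tr}}(Mf)$ over encoders $f$ and linear maps $M$ with $\|Mf\|\equiv1$, subject to $M$ being optimal among such maps in every source.

**Corollary C.2.** *Fix $K\ge2$, let $\alpha>0$ be sufficiently small, and suppose that $\alpha<\delta_e\le\alpha^{2/3}$ in every source. The Bayes rule of each source predicts $C$, and it has error $\alpha$ in every target.*

1. *If $\epsilon\ge\epsilon_K$ and $(f_d)$ is asymptotically optimal for the pooled sources, then the error of $g_{f_d}\circ f_d$ tends to $\alpha$ in every target.*
2. *If $\epsilon$ is sufficiently small, then the following holds for all large $d\equiv1\pmod K$. At every maximiser of $J_{\mathrm{tr}}$ or of ICR², every classifier has target error at least $(1-\alpha)\,\delta_{\mathrm{te}}\,(1-2/K)$, even if it is fitted on the target. For even classifiers, $2/K$ can be replaced by $1/K$.*

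*Proof.*

**Step 1: The posteriors.** Put $\rho=(K-1)(1-\alpha)/\alpha$ and $\rho_e=(K-1)(1-\delta_e)/\delta_e$, so that $\rho>\rho_e>1$. Up to order, the posterior is proportional to $(\rho\rho_e,1,\dots,1)$ when $C=S$, and to $(\rho,\rho_e,1,\dots,1)$ when $C\ne S$. The Bayes label is $C$, with a positive margin.

The pooled distribution belongs to the same model, and every target input law has bounded density relative to it. By Proposition 4.2, $g_{f_d}(f_d(X))=C$ with pooled probability tending to one. Part 1 follows.

**Step 2: Collapse in each source.** Let $\ell^e$ be a likelihood vector on $\{C=S\}$ in source $e$, and let $\kappa$ be the smallest likelihood ratio on $G=\{C\ne S\}$. Then $\exp D(\ell^e)\ge(\rho\rho_e)^{1-1/K}/K$.

For $K\ge3$, this is at least of order $\alpha^{-10/9}$, whereas $1/\kappa\le\rho=O(\alpha^{-1})$. For $K=2$, it is at least of order $\alpha^{-5/6}$, whereas $1/\kappa\le\rho/\rho_e=O(\alpha^{-1/3})$. For small $\alpha$, we can therefore choose $\lambda_0$ with $-\log\kappa<2\lambda_0<D(\ell^e)$.

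If $\epsilon^2<P_e(C=S)\,t_{\lambda_0}(\ell^e)$, then $\lambda_*>\lambda_0$. As in Appendix B.7, $R=\{C=S\}$ and Theorem 4.3 applies.

**Step 3: A common maximiser.** The mean likelihood ratio on $G$ is $\mathbf 1$, so the collapsed line contributes zero. Put $s=(d-1)/(a\mu_e(R))$. Then $0<s<t_{\lambda_*}(\ell^e)$, so $s=t_{\lambda}(\ell^e)$ for some $\lambda$. Lemma 3.1, applied in the remaining $d-1$ dimensions with this $\lambda$, gives $\max J_e\le a\mu_e(R)H(s,\ell^e)$.

Define $f^\circ$ by mapping $G$ to one basis vector and using $W$ to spread each set $\{C=S=c\}$ evenly over $(d-1)/K$ basis vectors of its own. This encoder attains the bound in every source at once. Consequently, every maximiser of $J_{\mathrm{tr}}$ maximises each $J_e$. The pair $(f^\circ,I)$ is feasible for ICR², so the same is true of every optimal ICR² representation $Mf$.

**Step 4: Target error.** All these representations map almost all of $G$ into $\{v,-v\}$. By symmetry, $Y$ is uniform given $G$ in the target. Accuracy on $G$ is therefore at most $2/K$, or $1/K$ for even classifiers. Finally, $P_{\mathrm{te}}(G)\ge P_{\mathrm{te}}(C=Y,\ S\ne Y)=(1-\alpha)\delta_{\mathrm{te}}$. ∎

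### C.3 Information stored in signs

Let $K=2$ and let $f$ be any maximiser. By Fubini's theorem, there is a vector $w$ with $w^\top f\ne0$ almost everywhere. Change the sign of $f(x)$ so that the sign of $w^\top f(x)$ records the Bayes label. The matrices in (1) are unchanged, so the new encoder is a maximiser on which a linear classifier is Bayes optimal.

Part 2 of Theorem 4.1 therefore cannot hold for all maximisers and all classifiers when $K=2$. The objective gives this choice of signs no preference over a choice that carries no information.
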